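# The Approximation Error of Constrained Gaussianization Flows at Unlimited Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussianization flows alternate rotations with element-wise maps built from $K$ equally weighted logistic kernels. They are universal when depth, width and bandwidths are all unrestricted. We show that depth alone cannot supply this expressivity, and we bound the error that remains from both sides. Our results concern compactly supported targets of finite entropy in dimension $D\ge2$. If every layer is $\Lambda$-Lipschitz for a fixed $\Lambda>1$, the best KL divergence over all depths decays polynomially in $K$, and no faster. If instead every bandwidth is at least $h$, it is $\exp(-\Theta(\sqrt D/h^2))$ as $h\to0$, whether $K=1$ or $K$ is unbounded. Our lower bound $\exp(-(2+o(1))\sqrt D/h^2)$ is attained if and only if a Hadamard matrix of order $D$ exists. Both upper bounds come from an exact formula, by which all targets inside an explicit cube have the same optimal error. The logistic kernel causes the obstruction: with two Gaussian kernels per coordinate, any bandwidth floor below one gives universality.

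## 1 INTRODUCTION

Iterative Gaussianization (Chen and Gopinath, 2001; Laparra et al., 2011) normalizes data by repeatedly rotating it and transforming its marginals. Meng et al. (2020) made this procedure into a trainable model, the *Gaussianization flow*. Each marginal transformation applies the CDF of a logistic mixture, with learned anchor points and bandwidths, followed by the Gaussian quantile function. Their universality theorem says that such flows can bring a continuous density, bounded below on its compact support, arbitrarily close to a standard normal in distribution. The proof lets the depth grow, the number of anchors grow, and the bandwidths vanish.

It is natural to ask whether depth could do the work alone. Mixture likelihoods are unbounded unless the component scales are constrained (Hathaway, 1985), and large Lipschitz constants make invertible networks numerically unreliable (Behrmann et al., 2021). One would therefore like to stack many mild layers.

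Existing theory suggests that this should work. Lower bounds for Lipschitz flows (Cornish et al., 2020; Verine et al., 2022) involve the Lipschitz constant of the whole network, so they disappear as layers are added. Koehler et al. (2021) use ill-conditioned coupling layers for universality, but Draxler et al. (2024) obtain it with many well-conditioned ones, in a convergence measure that they introduce. For the continuous flows of Álvarez-López et al. (2026), which are universal in total variation, a Lipschitz bound on a scaling-invariant family of vector fields costs only integration time. For Gaussianization itself, Draxler et al. (2023) bound the number of layers needed on Gaussian data, but do not limit what arbitrarily many layers can do.

We show that Gaussianization flows behave differently. Composing a logistic CDF with the Gaussian quantile function gives a map that grows like a square root. Such maps can expand small sets, but they shrink large ones. Under either constraint above, the transformed data therefore has bounded diameter *uniformly in the depth*, and it never fills the Gaussian tails. Following Verine et al. (2022), we turn this into a lower bound by estimating the mass that the model can give to the support of the data.

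We then show that, for targets in an explicit cube, this lost mass is the only source of error. Layers with a single anchor can reshape the remaining mass in any way. Density approximation thus reduces to concentrating Gaussian mass in a cube, for which we give nearly optimal constructions. We also locate a high-dimensional transition between the bandwidths $0.551$ and $0.566$, and show that a moderate first moment requires a bandwidth exponentially small in the depth.

These are approximation results for compactly supported targets of finite entropy, with $D\ge2$. We do not bound the depth of the approximating flows or analyze training.

## 2 BACKGROUND

### 2.1 Gaussianization Flows

Let $\Phi$ and $\varphi$ be the standard normal CDF and density, and let $\sigma(x)=1/(1+e^{-x})$. A *kernel map* with anchors $\mu_j$ and bandwidths $h_j>0$ is

$$\psi=\Phi^{-1}\circ F,\qquad F(x)=\frac1K\sum_{j=1}^K\sigma\Big(\frac{x-\mu_j}{h_j}\Big).$$

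A *kernel layer* $\Psi$ applies a separate kernel map to each coordinate. A Gaussianization flow of depth $L$ is

$$T=\Psi_L\circ R_L\circ\cdots\circ\Psi_1\circ R_1,$$

where the $R_l$ are arbitrary orthogonal matrices. Its model density $q_T$ is the density of $T^{-1}(Z)$ for $Z\sim\mathcal N(0,I)$. We use the same symbol for a density and its measure, and assume $D\ge2$ throughout.

### 2.2 Constrained Layers and Their Error

Call a density $p$ *admissible* if it has compact support and $\int p\log p<\infty$. This includes the targets of Meng et al. (2020). For a class $\mathcal C$ of kernel maps, define

$$\mathcal E(p;\mathcal C)=\inf_T D_{\rm KL}(p\,\|\,q_T),$$

where $T$ ranges over flows of **all depths** whose kernel maps belong to $\mathcal C$. We study two classes.

- $\mathcal L(\Lambda,K)$ consists of the $\Lambda$-Lipschitz kernel maps with at most $K$ anchors.
- $\mathcal B(h,K)$ consists of the kernel maps with at most $K$ anchors and all bandwidths at least $h$. Here $K=\infty$ allows any finite number of anchors.

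If $p(A)=1$, Jensen's inequality gives

$$D_{\rm KL}(p\,\|\,q)\ge-\log q(A)\ge1-q(A).\tag{1}$$

The last quantity also bounds the total variation distance from below.

Write $\lambda=\sigma^{-1}\circ\Phi$ and $g=\lambda^{-1}$. A one-anchor map is $g((x-\mu)/h)$. Its Lipschitz constant is $h_0/h$, where

$$h_0=g'(0)=\sqrt{\pi/8}\approx0.627.$$

For $h<h_0$, the equation $h\lambda(a)=a$ has a unique positive solution $a_h$, and $2/h-2/h_0\le a_h\le2/h$ (Lemma 1). Put $Q_h=(-a_h,a_h)^D$.

### 2.3 Flat Rotations

Our constructions use rotations with small entries, a subject studied by Jaming and Matolcsi (2015). Let

$$u_D=\min_{R\in O(D)}\max_{i,j}|R_{ij}|.$$

Rows have unit length, so $u_D\ge1/\sqrt D$. Equality holds exactly when there is a Hadamard matrix of order $D$, that is, a $\pm1$ matrix with orthogonal rows. Such matrices exist for all powers of two. In every dimension, the orthogonal Hartley matrix $D^{-1/2}(\cos+\sin)(2\pi jk/D)$ gives $u_D\le\sqrt{2/D}$.

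## 3 METHOD

We first identify an obstruction that survives every depth. We then show that it accounts for the whole error, and estimate its size. All proofs are in Appendix A.

### 3.1 Constrained Flows are not Universal Approximators

**Proposition 1.** *There are constants $\beta_K=(1+o(1))\sqrt{2\log K}$ such that, for every bounded set $A$ and every flow $T$ of any depth,*

$$\operatorname{diam}T(A)\le\max\{\operatorname{diam}A,\ d\},$$

*where*

- *$d=4\sqrt D/h$ if the kernel maps belong to $\mathcal B(h,\infty)$;*
- *$d=2\sqrt D\,\beta_K(\Lambda+\sqrt{\Lambda^2-1})$ if they belong to $\mathcal L(\Lambda,K)$, with $\Lambda>1$ and $K<\infty$.*

Under either constraint, no sequence of flows can make a compactly supported random vector converge in distribution to $\mathcal N(0,I)$. Hence every sequence furnished by the theorem of Meng et al. (2020) must use arbitrarily small bandwidths. It must also have unbounded width or unbounded layerwise Lipschitz constants.

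### 3.2 The Optimal Error Does Not Depend on the Target

**Theorem 1.** *Let $0<h<h_0$, and let $\mathcal C$ be any class of kernel maps containing $\mathcal B(h,1)$. Put $m=\sup_Tq_T(Q_h)$, with the supremum over flows built from $\mathcal C$. Then every admissible $p$ satisfies*

$$\mathcal E(p;\mathcal C)\le-\log m.$$

*If $p(Q_h)=1$, equality holds, and the infimum of the total variation distance is $1-m$.*

The theorem applies to $\mathcal B(h,K)$, and to $\mathcal L(\Lambda,K)$ with $h=h_0/\Lambda$. Inside the cube, a smooth unimodal density has exactly the same optimal error as a discontinuous density with many modes.

The construction shrinks the data to a tiny scale, where one-anchor layers are nearly affine. Their small quadratic terms are accumulated over many layers to produce the desired transport. The result is then expanded back into $Q_h$. With Gaussian kernels, this expansion never stops.

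**Corollary 1.** *Replace $\sigma$ by $\Phi$ in the definition of a kernel map, and fix $0<h<1$. Flows with at most two anchors per map and all bandwidths at least $h$ approximate every admissible density arbitrarily well in KL divergence. Their layers are $1/h$-Lipschitz.*

### 3.3 Lipschitz Layers Need Polynomial Width

**Theorem 2.** *Fix $\Lambda>1$ and an admissible $p$. Set $\zeta=\Lambda+\sqrt{\Lambda^2-1}$ and*

$$\alpha_+=2\Lambda\zeta\sqrt D-1,\qquad \alpha_-=\max\Big\{\zeta^2,\ \frac{2\Lambda\zeta}{u_D}-D\Big\}.$$

*Then, as $K\to\infty$,*

$$K^{-\alpha_+-o(1)}\le\mathcal E(p;\mathcal L(\Lambda,K))\le K^{-\alpha_-+o(1)}.$$

For fixed $D$ and $\Lambda$, a width polynomial in $1/\epsilon$ is thus necessary and sufficient for error $\epsilon$, even when depth is free. If a Hadamard matrix of order $D$ exists, the two exponents differ by at most $D-1$ for every $\Lambda$. Both are then asymptotic to $4\sqrt D\Lambda^2$ as $\Lambda\to\infty$.

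The lower bound uses the equal weights $1/K$. Beyond its extreme quantiles of order $1/K$, a logistic mixture is nearly a sum of exponentials. Such a sum is log-convex, so it cannot follow a Gaussian tail any further.

### 3.4 The Cost of a Bandwidth Floor

**Theorem 3.** *Let $p$ be admissible, let $1\le K\le\infty$, and write $\mathcal E_h=\mathcal E(p;\mathcal B(h,K))$.*

*(a) If the support of $p$ has diameter at most $4\sqrt D/h$, then $\mathcal E_h\ge2D\exp(-2\sqrt D/h^2)$.*

*(b) We have*

$$\frac2{u_D}\le\liminf_{h\to0}h^2\log\frac1{\mathcal E_h}\le\limsup_{h\to0}h^2\log\frac1{\mathcal E_h}\le2\sqrt D.$$

*(c) The last inequality is an equality if and only if a Hadamard matrix of order $D$ exists. In that case $\mathcal E_h=\exp(-(2+o(1))\sqrt D/h^2)$.*

The outer bounds in (b) differ by a factor of at most $\sqrt2$ in every dimension. So one anchor per map suffices for universality in KL divergence, if a new flow is chosen for each accuracy. As $\epsilon\to0$, the largest bandwidth floor that permits error $\epsilon$ has order $D^{1/4}/\sqrt{\log(1/\epsilon)}$. Additional anchors do not improve this order.

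### 3.5 A Transition in High Dimensions

The lower bound in Theorem 3(a) tends to zero as $D$ grows. Whether the error follows it depends on the bandwidth. Define

$$J=\frac{3(\pi/8)^4}{\sqrt{4/\pi-1}},\qquad h_1=(J/e^2)^{1/7}\approx0.5654.$$

**Theorem 4.** *Fix $h>0$. There is $c=c(h)>0$ such that the following holds for all sufficiently large $D$, all $1\le K\le\infty$, and all admissible $p$ supported in $[-2,2]^D$.*

*(a) If $h<\sqrt3/\pi\approx0.5513$, then $e^{-2\sqrt D/h^2}\le\mathcal E(p;\mathcal B(h,K))\le e^{-c\sqrt D}$.*

*(b) If $h>h_1$, then $\mathcal E(p;\mathcal B(h,K))\ge cD$.*

Raising the floor from $0.55$ to $0.57$ therefore changes the optimal error from vanishing to at least linear in the dimension.

### 3.6 Deep Flows Have Large Moments

The mass that escapes has little effect on the likelihood of the data, but it travels far. Jaini et al. (2020) showed that Lipschitz generators cannot produce heavy tails from light ones. Gaussianization flows have the opposite difficulty.

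**Theorem 5.** *Let $T$ have depth $L\ge3$ and all bandwidths at least $5D^{1/4}2^{-L/2}$. Then $X\sim q_T$ satisfies*

$$\mathbb E\|X\|_2\ge2^{2^{L-1}}.$$

*Conversely, there is a flow of depth $L$, with all bandwidths equal to $2^{-L/2-1}$, for which $\mathbb E|X_i|\le2$ for every $i$.*

For example, Meng et al. (2020) use $150$ layers on the eight-dimensional GAS dataset. In exact arithmetic, any flow of that shape either has a bandwidth below $10^{-21}$ or has mean sample norm at least $2^{2^{149}}$. The events responsible may be too rare to observe. They nevertheless determine the model's moments and its Wasserstein distance from the data.

## 4 CONCLUSION

For compactly supported targets, depth cannot make Gaussianization flows universal once the bandwidths are bounded below, or once the width and the layerwise Lipschitz constant are both bounded. Inside an explicit cube, the remaining error is determined exactly by the mass that the model cannot bring into that cube. We have estimated this mass under both constraints, and shown that Gaussian kernels remove the obstruction.

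Three gaps remain: the exact exponent in Theorem 2, the constant in Theorem 3 when no Hadamard matrix exists, and the range $\sqrt3/\pi\le h\le h_1$ in Theorem 4. It would also be useful to know how many layers are needed to approach the limiting error.

## A PROOFS

Scalar functions act on vectors coordinate by coordinate. We write $\mathcal I=\varphi\circ\Phi^{-1}$. This function is symmetric about $1/2$, vanishes at $0$ and $1$, and is concave because $\mathcal I''=-1/\mathcal I$. A kernel map satisfies $\psi'=F'/\mathcal I(F)$.

### A.1 Kernel Layers Shrink Large Sets

**Lemma 1.** *The function $\lambda$ is smooth, odd, and strictly convex on $[0,\infty)$. It satisfies $\lambda'(0)=1/h_0$ and*

$$|z|\le\lambda'(z)\le|z|+1/h_0.$$

*For $h<h_0$, the root $a_h$ exists, is unique, and lies in $[2/h-2/h_0,\,2/h]$.*

*Proof.* Let $\nu=\varphi/(1-\Phi)$. We use the classical inequalities $\nu(z)>z$, $0<\nu'<1$ and $\nu''>0$, valid on all of $\mathbb R$ (Sampford, 1953). Since $\lambda'(z)=\nu(z)+\nu(-z)$, we get $\lambda'(z)\ge|z|$, $\lambda'(0)=4\varphi(0)=1/h_0$, and $0<\lambda''(z)<1$ for $z>0$. Thus $\lambda(z)/z$ increases strictly from $1/h_0$ to infinity on $(0,\infty)$, and lies between $z/2$ and $z/2+1/h_0$. The claims about $a_h$ follow. ∎

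Define

$$\beta_K=\inf_{0<\eta<1/2}(1-\eta)^{-3}\Big(\sqrt{2\log(K/\eta)}+1/h_0\Big).$$

This sequence is nondecreasing, and $\beta_K=(1+o(1))\sqrt{2\log K}$.

**Lemma 2.** *The quantity*

$$(\sigma^{-1}\circ F)'=\frac{F'}{F(1-F)}=\lambda'(\psi)\,\psi'$$

*is at most $1/h$ for $\psi\in\mathcal B(h,\infty)$, and at most $\Lambda\beta_K$ for $\psi\in\mathcal L(\Lambda,K)$.*

*Proof.* Let $\sigma_j$ be the components of $F$. In the first case, concavity of $u(1-u)$ gives

$$F'=\frac1K\sum_j\frac{\sigma_j(1-\sigma_j)}{h_j}\le\frac{F(1-F)}h.$$

In the second case we may assume that there are exactly $K$ anchors. Fix $\eta\in(0,1/2)$. Where $\eta/K\le F\le1-\eta/K$, we have $|\psi|\le\sqrt{2\log(K/\eta)}$. By Lemma 1, the quantity is there at most $\Lambda(\sqrt{2\log(K/\eta)}+1/h_0)$.

Now let $F(x_0)=\eta/K$. On $(-\infty,x_0]$, every $\sigma_j$ is at most $\eta$. Put $e_j=\exp((x-\mu_j)/h_j)$ and $E=K^{-1}\sum_je_j$. Since $\sigma_j=(1-\sigma_j)e_j$ and $\sigma_j'=(1-\sigma_j)^2e_j'$, on this half-line

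$$(1-\eta)E\le F\le E,\qquad(1-\eta)^2E'\le F'\le E'.$$

The function $E$ is log-convex, so $E'/E$ is nondecreasing. For $x\le x_0$, therefore,

$$\frac{F'}F(x)\le\frac1{1-\eta}\frac{E'}E(x_0)\le\frac1{(1-\eta)^3}\frac{F'}F(x_0).$$

Also $1-F(x)\ge1-F(x_0)$. The bound at $x_0$ thus extends to the left tail with an extra factor $(1-\eta)^{-3}$. Reflection handles the right tail. Take the infimum over $\eta$. ∎

For $\beta>0$ and $t\ge0$, put

$$H_\beta(t)=\begin{cases}t,&t\le\beta,\\ (\beta^2+t^2)/(2\beta),&t\ge\beta.\end{cases}$$

**Lemma 3.** *Let $S(t)=ht^2/2$ for the class $\mathcal B(h,\infty)$, and let $S=H_{\beta_K}/\Lambda$ for the class $\mathcal L(\Lambda,K)$. Kernel maps and kernel layers from the class satisfy*

$$S\Big(\frac{|\psi(x)-\psi(y)|}2\Big)\le\frac{|x-y|}2,\qquad S\Big(\frac{\|\Psi(x)-\Psi(y)\|_2}{2\sqrt D}\Big)\le\frac{\|x-y\|_2}{2\sqrt D}.\tag{2}$$

*For $\mathcal B(h,\infty)$ we also have*

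$$\|\Psi(x)-\Psi(y)\|_4^2\le\frac4h\|x-y\|_2.\tag{3}$$

*Proof.* Lemmas 1 and 2 give $(\psi^{-1})'(z)\ge h|z|$ in the first case. Together with the Lipschitz bound, they give $(\psi^{-1})'(z)\ge\max\{1,|z|/\beta_K\}/\Lambda$ in the second. In both cases the right side is $S'(|z|)$. Its integral over an interval of length $2t$ is smallest when the interval is centered at zero, and then equals $2S(t)$. This proves the first inequality in (2).

Square that inequality and sum over coordinates. For $S(t)=ht^2/2$, the result is (3). In both cases $\tau\mapsto S(\sqrt\tau)^2$ is convex, so Jensen's inequality gives the second inequality in (2). ∎

**Proof of Proposition 1.** Put $\rho(A)=\operatorname{diam}A/(2\sqrt D)$. Rotations preserve $\rho$, and (2) gives $\rho(\Psi(A))\le S^{-1}(\rho(A))$. The positive fixed point of $S$ is $\rho_*=2/h$ in the first case and $\rho_*=\beta_K(\Lambda+\sqrt{\Lambda^2-1})$ in the second. Since $S(t)\ge t$ for $t\ge\rho_*$, we have $S^{-1}(\rho)\le\max\{\rho,\rho_*\}$. Induct on the layers. ∎

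For a flow $T$ and a Borel set $A$, let $A'=\Psi_L^{-1}(T(A))$ be the image of $A$ at the input of the last kernel layer. If $F_1,\dots,F_D$ are the mixture CDFs of that layer, then

$$q_T(A)=\int_{A'}\prod_iF_i'(y_i)\,dy.\tag{4}$$

**Lemma 4.** *Let $T$ have depth $L$ and all bandwidths at least $h$. Let $A$ be compact, and let $w_i$ be the width of $A'$ along coordinate $i$. With $d_h=4\sqrt D/h$,*

$$w_i\le\operatorname{diam}A'\le d_h\Big(\frac{\operatorname{diam}A}{d_h}\Big)^{2^{1-L}},\qquad q_T(A)\le\prod_i\tanh\frac{w_i}{4h}.$$

*In particular, $1-q_T(A)\ge e^{-w_i/(2h)}$ for every $i$.*

*Proof.* By (2), each of the first $L-1$ layers replaces the ratio of the diameter to $d_h$ by at most its square root. By Lemma 2, $\sigma^{-1}\circ F_i$ increases by at most $w_i/h$ on an interval of length $w_i$. Hence $F_i$ increases there by at most $\sigma(w_i/2h)-\sigma(-w_i/2h)=\tanh(w_i/4h)$. Apply (4). The last claim uses $1-\tanh x\ge e^{-2x}$ for $x\ge0$. ∎

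### A.2 One Anchor Suffices to Reshape the Mass

Fix $h<h_0$ and put $\kappa=h_0/h>1$. Let $\mathcal S$ be the set of flows built from $\mathcal B(h,1)$. For a family $T_s\in\mathcal S$, indexed by small $s>0$, write

$$\widetilde T_s(x)=s^{-1}T_s(sx).$$

A $C^1$ map $f$ on an open set is *attainable* if there is such a family with $\widetilde T_s\to f$ in $C^1$ on compact subsets as $s\to0$.

Rescaling commutes with composition, so compositions of attainable maps are attainable wherever they are defined. Local $C^1$ limits of attainable maps are attainable, by the triangle inequality in a metric for that topology. It also suffices to check attainability on relatively compact open subsets.

The next lemma combines two known ideas. Kidger and Lyons (2020) extract linear and quadratic maps by zooming in on an activation function. Cuchiero et al. (2020) generate all polynomial vector fields from Lie brackets of linear and quadratic ones. We need to carry out both under the bandwidth floor, with control of derivatives.

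**Lemma 5.** *The time-one map of any smooth, compactly supported, time-dependent vector field on $\mathbb R^D$ is attainable.*

*Proof.* All error terms are in the $C^1$ norm on bounded sets.

*Step 1: affine maps.* Take one layer with rotation $R$, anchors $-sb_i$, and bandwidths $h_0/c_i$, where $0<c_i\le\kappa$. Since $g$ is smooth and odd, the rescaled layer is

$$\operatorname{diag}(c)(Rx+b)+O(s^2).$$

Because $\kappa>1$, the singular value decomposition writes any invertible affine map $M$ as a finite composition of such affine maps. Hence there is a family with $\widetilde T_s=M+O(s^2)$.

*Step 2: small quadratic perturbations.* Choose $t$ with $g''(t)\ne0$. Two layers of bandwidth $h_0$ can apply the function

$$x_1\mapsto g\Big(\frac{g(t+x_1/h_0)-g(t)}{h_0}\Big)$$

to the first coordinate, while using zero anchors in the others. At zero, this function has value zero, positive derivative, and nonzero second derivative. After a diagonal correction from Step 1, we obtain

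$$\widetilde T_s(x)=x+s\alpha x_1^2e_1+O(s^2)$$

for some $\alpha\neq0$.

Conjugating by linear maps from Step 1 replaces $x_1^2e_1$ by $\ell(x)^2v$, for any linear form $\ell$ and vector $v$ with $\ell(v)=1$. Replacing $(\ell,v)$ by $(c\ell,v/c)$ multiplies this field by any $c\ne0$. So every field $\ell(x)^2v$ with $\ell(v)\ne0$ occurs as a first-order term. Every homogeneous quadratic field $V$ is a sum of such fields, and composition adds first-order terms. Thus each such $V$ has a family with

$$\widetilde T_s=\mathrm{id}+sV+O(s^2).\tag{5}$$

*Step 3: iteration.* Let $\phi^V_\tau$ be the local flow of a smooth field $V$. Suppose that $\|f_t-\mathrm{id}-tV\|_{C^1(B)}=o(t)$ on an open ball $B$ as $t\downarrow0$. Then, for $\tau>0$,

$$f_t^{\circ\lfloor\tau/t\rfloor}\to\phi_\tau^V\tag{6}$$

in $C^1$ on every compact set whose trajectories stay in $B$ up to time $\tau$. Indeed, $(x,M)\mapsto(f_t(x),Df_t(x)M)$ is an Euler step, with local error $o(t)$, for the smooth system $\dot x=V(x)$, $\dot M=DV(x)M$. The discrete Grönwall inequality gives (6).

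Let $\mathcal V$ be the set of smooth fields $V$ on $\mathbb R^D$ such that every $\phi_\tau^V$, $\tau\in\mathbb R$, is attainable on its domain. It is closed under real multiples. It contains the affine fields by Step 1. It contains the homogeneous quadratic fields by (5) and (6), applied to $\pm V$ with $t=s$.

Let $V,W\in\mathcal V$. On any ball and for small $t$, the map $\phi_t^V\circ\phi_t^W$ is attainable and equals $\mathrm{id}+t(V+W)+O(t^2)$. The commutator of $\phi^V_{\sqrt t}$ and $\phi^W_{\sqrt t}$, taken in the appropriate order, is attainable and equals $\mathrm{id}+t[V,W]+O(t^{3/2})$. Changing signs gives the opposite directions. By (6) and closure under limits, $\mathcal V$ is a Lie algebra.

*Step 4: all fields.* With $[V,W]=(V\cdot\nabla)W-(W\cdot\nabla)V$ and $j\ne1$,

$$[x_1^n\partial_j,\ x_1x_j\partial_j]=x_1^{n+1}\partial_j,\qquad[x_1^n\partial_j,\ x_j^2\partial_j]=2x_1^nx_j\partial_j,$$

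$$[x_1^n\partial_j,\ x_j\partial_1]=x_1^n\partial_1-nx_1^{n-1}x_j\partial_j.$$

Since $D\ge2$, these identities put $x_1^n\partial_i$ in $\mathcal V$ for all $n$ and $i$. The same calculation in other linear coordinates gives every $\ell(x)^nv$. These fields span the polynomial fields.

Polynomials are dense in $C^1$ on balls, and flow maps depend continuously on the field in this topology. Hence $\mathcal V$ contains all smooth fields. Finally, the time-one map of a time-dependent field as in the statement is a $C^1$ limit of compositions of autonomous flow maps, obtained by freezing the field on short time intervals. ∎

To return from the small scale, we use the Koenigs–Poincaré linearization at a repelling fixed point (see Milnor, 2006). We prove the version that we need.

**Lemma 6.** *Let $\gamma(x)=g(x/h)$ and $P_n(x)=\gamma^{\circ n}(\kappa^{-n}x)$. Then $P_n$ converges locally in $C^1$ to an increasing $C^1$ diffeomorphism $P:\mathbb R\to(-a_h,a_h)$.*

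*Proof.* We have $0<\gamma'\le\kappa$, so $P_n$ is odd and $1$-Lipschitz. On bounded sets, $P_{n+1}(x)=P_n(x+O(\kappa^{-2n}))$. Thus $P_n$ converges locally uniformly to some $P$. Moreover,

$$P_n'(x)=\prod_{j=1}^n\kappa^{-1}\gamma'\big(P_{n-j}(\kappa^{-j}x)\big).$$

Each factor converges locally uniformly to a positive function. On bounded sets, the $j$th factor is $1-O(\kappa^{-2j})$, uniformly in $n$. Hence $P_n'$ converges locally uniformly to a positive function.

The map $\gamma$ preserves $[-a_h,a_h]$, so $|P|\le a_h$. Since $P(\kappa x)=\gamma(P(x))$, the number $\sup P$ is a positive fixed point of $\gamma$. It therefore equals $a_h$. ∎

**Proof of Theorem 1.** When $p(Q_h)=1$, both lower bounds follow from (1) and the sentence after it. For the upper bounds, fix $\epsilon\in(0,1)$ and a flow $T_0$ built from $\mathcal C$. Put $m_0=q_{T_0}(Q_h)$. By Lemma 6,

$$r(x)=m_0^{-1}q_{T_0}(P(x))\det DP(x)$$

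is a positive continuous probability density on $\mathbb R^D$. Approximate $\log r$ uniformly within $\epsilon/2$ by a smooth function, exponentiate, and normalize. This gives a smooth positive density $\bar r$ with $r\ge e^{-\epsilon}\bar r$.

Choose a smooth compactly supported function $0\le\chi<1$ with $\theta:=\int\chi\bar r\ge e^{-\epsilon}$. For a standard mollifier $k_\eta$, define

$$\bar p=\theta\,(p*k_\eta)+(1-\chi)\bar r.$$

This is a smooth positive density, equal to $\bar r$ outside a compact set. On the support of $p$, it has a positive lower bound independent of $\eta$. Since $p*k_\eta\to p$ almost everywhere, Fatou's lemma gives

$$\liminf_{\eta\to0}\int p\log\bar p\ge\int p\log(\theta p).$$

We can therefore fix $\eta$ with $D_{\rm KL}(p\,\|\,\bar p)\le2\epsilon$.

We now apply the argument of Moser (1965). The smooth function $\bar p-\bar r$ has compact support and integral zero, so it equals $\operatorname{div}W$ for a smooth compactly supported field $W$. The densities $p_t=(1-t)\bar p+t\bar r$ solve the continuity equation for the field $W/p_t$. Its time-one map $f$ therefore satisfies

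$$\bar r(f(x))\det Df(x)=\bar p(x).$$

By Lemma 5, choose $T_s\in\mathcal S$ with $\widetilde T_s\to f$. Let $C_s(x)=g(sx/h_0)$. For $s\le1$, this layer belongs to $\mathcal S$, and $s^{-1}C_s\to\mathrm{id}$ locally in $C^1$. With $s=\kappa^{-n}$, consider

$$T^{(n)}=T_0\circ\gamma^{\circ n}\circ T_s\circ C_s=T_0\circ P_n\circ\widetilde T_s\circ(s^{-1}C_s).$$

These flows are built from $\mathcal C$, and they converge locally in $C^1$ to $T_0\circ P\circ f$. Uniformly on the support of $p$,

$$q_{T^{(n)}}\to m_0\,(r\circ f)\det Df\ge m_0e^{-\epsilon}\bar p.$$

The limit is bounded away from zero there. Hence

$$\limsup_nD_{\rm KL}(p\,\|\,q_{T^{(n)}})\le-\log m_0+3\epsilon.$$

Pinsker's inequality gives $\int\min(p,\bar p)\ge1-\sqrt\epsilon$. The limiting total variation distance is thus at most $1-m_0e^{-\epsilon}(1-\sqrt\epsilon)$. Let $\epsilon\to0$ and optimize over $T_0$. ∎

**Proof of Corollary 1.** With Gaussian kernels, one-anchor maps are affine. Repeat the preceding proofs with $g=\mathrm{id}$ and $h_0=1$, allowing two anchors in $\mathcal S$. Only Step 2 of Lemma 5 needs a different ingredient. There, use a two-anchor map whose mixture is bimodal. This map is not affine, so after translating the anchors its second derivative at zero is nonzero. The next layer subtracts its value at zero.

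Now $P_n=\mathrm{id}$, the cube is replaced by $\mathbb R^D$, and $m_0=1$. This proves universality. For the Lipschitz claim, concavity of $\mathcal I$ gives $F'\le\mathcal I(F)/h$ for every Gaussian mixture with bandwidths at least $h$. ∎

### A.3 Lipschitz Layers

We first construct a kernel map for which the derivative bounds behind Lemma 3 are nearly attained.

**Lemma 7.** *Fix $s>1$ and $z_0>0$, and put $\beta=\sqrt{2\log K}/s^2$. For all sufficiently large $K$, there is an odd $\psi\in\mathcal L(1,K)$ such that*

$$\psi^{-1}(z)\le s^2H_\beta(z)\qquad\text{for all }z\ge z_0.$$

*Proof.* Let $Z$ be standard normal, and let $\xi$ be an independent standard logistic variable. Divide $\mathbb R$ into $K$ intervals of equal probability under the law of $sZ$. Let $\mu$ be the point nearest zero in the closure of the interval containing $sZ$. Then $\mu$ is symmetric, $|\mu|\le s|Z|$, and the CDFs of $\mu$ and $sZ$ differ by at most $1/K$.

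Set $\eta=1/(s\beta)$. Let $F$ and $\bar F$ be the CDFs of $\mu+\eta\xi$ and $sZ+\eta\xi$. Then $\psi=\Phi^{-1}\circ F$ is an odd kernel map with $K$ anchors and bandwidth $\eta$.

*The Lipschitz bound.* Where $|\psi|\ge1/\eta$, Lemmas 1 and 2 give $\psi'\le1/(\eta|\psi|)\le1$. Elsewhere,

$$\mathcal I(F)\ge\varphi(1/\eta)=K^{-1/s^2}/\sqrt{2\pi}.\tag{7}$$

The density of $\eta\xi$ has total variation $1/(2\eta)$. Convolution therefore gives

$$|F-\bar F|\le1/K,\qquad|F'-\bar F'|\le1/(2\eta K).$$

Conditioning on $\xi$ and using the concavity of $\mathcal I$ gives $\bar F'\le\mathcal I(\bar F)/s$. Concavity and symmetry also give $|\mathcal I(u)-\mathcal I(v)|\le\mathcal I(|u-v|)$. Finally, $\mathcal I(1/K)=O(\sqrt{\log K}/K)$ by Lemma 1. Hence

$$F'\le\mathcal I(F)/s+O(\sqrt{\log K}/K).$$

By (7), this is at most $\mathcal I(F)$ for large $K$. So $\psi'\le1$ everywhere.

*The inverse bound.* Let $z\ge0$ and $t=\min(z,\beta)$. Then $tH_\beta(z)=(t^2+z^2)/2$ and $t\eta\le1/s$. By symmetry,

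$$\mathbb Ee^{t\mu}\le e^{s^2t^2/2},\qquad\mathbb Ee^{t\eta\xi}\le C:=\mathbb E\cosh(\xi/s)<\infty.$$

Markov's inequality yields

$$1-F(s^2H_\beta(z))\le Ce^{-s^2z^2/2}.$$

The right side is at most $1-\Phi(z)$ for $z\ge M$, where $M$ depends only on $s$. This proves the claim for such $z$. As $K\to\infty$, we have $F\to\Phi(\cdot/s)$, so $\psi^{-1}(z)\to sz$ uniformly on $[z_0,M]$. On this interval $H_\beta(z)=z$ for large $K$, and the claim follows from $s<s^2$. ∎

**Proof of Theorem 2.** *Lower bound.* Let $A$ be the support of $p$. For large $K$, its diameter is at most $2\sqrt D\beta_K\zeta$. By Proposition 1, the same holds for $A'$. By the scalar inequality in (2), the first coordinate of $T(A)$ lies in an interval whose half-length $t$ satisfies

$$H_{\beta_K}(t)\le\Lambda\sqrt D\beta_K\zeta.$$

This means $t\le\beta_K\sqrt{\alpha_+}$. Among intervals of a given length, the centered one has the largest Gaussian mass. Therefore

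$$1-q_T(A)\ge\Pr\big(|Z_1|>\beta_K\sqrt{\alpha_+}\big)=K^{-\alpha_+-o(1)},$$

uniformly in $T$. Apply (1).

*Upper bound.* We use Theorem 1 with $h=h_0/\Lambda$. Fix $s>1$ such that $\Lambda'=\Lambda/s^2>1$, and put $\zeta'=\Lambda'+\sqrt{\Lambda'^2-1}$. Take $\psi$ and $\beta$ from Lemma 7 with $z_0=a_h/2$. The map $\psi(\Lambda\,\cdot)$ belongs to $\mathcal L(\Lambda,K)$. Its inverse $G=\psi^{-1}/\Lambda$ satisfies

$$G(z)\le H_\beta(z)/\Lambda'<z\qquad\text{for }z_0\le z<\beta\zeta'.$$

The function $G$ is continuous, odd and increasing. Under iteration of $G$, every point of $\Omega=(-\beta\zeta',\beta\zeta')^D$ therefore enters $[-z_0,z_0]^D\subset Q_h$ and stays there. Appending these iterations to the sampler of any flow $T$ in the class shows that $m\ge q_T(\Omega)$. Applying them directly to $Z$ shows that

$$1-m\le\Pr(Z\notin\Omega)\le K^{-\zeta'^2/s^4+o(1)}.$$

For the other exponent, let $R$ attain $u_D$ and use the one-layer sampler $R^\top G(Z)$. For large $K$, we have $|G(z)|\le(\beta^2+z^2)/(2\beta\Lambda')$ for all $z$. For $|z|\ge z_0$ this follows from Lemma 7, and for smaller $|z|$ from monotonicity and $z_0\le\beta/2$. Hence

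$$\|R^\top G(Z)\|_\infty\le u_D\,\frac{D\beta^2+\|Z\|_2^2}{2\beta\Lambda'}.$$

Put $\alpha'=2\Lambda'\zeta'/u_D-D$. If $\alpha'>0$, the chi-squared tail gives

$$1-m\le\Pr(\|Z\|_2^2\ge\alpha'\beta^2)=K^{-\alpha'/s^4+o(1)}.$$

Since $m\to1$, we have $-\log m\le2(1-m)$ for large $K$. Let $K\to\infty$ and then $s\downarrow1$. ∎

### A.4 Bandwidth Floors

**Proof of Theorem 3.** Let $A$ be the support of $p$.

(a) Lemma 4 gives $q_T(A)\le\tanh^D(\sqrt D/h^2)$. Apply (1) and $-\log\tanh x=2\operatorname{artanh}(e^{-2x})\ge2e^{-2x}$.

(b) The last inequality follows from (a). For the first, let $R$ attain $u_D$ and take $T(x)=g(Rx/h)$. Its samples are $hR^\top\xi$, where $\xi=\lambda(Z)$ has independent standard logistic coordinates. In Theorem 1, therefore,

$$1-m\le\Pr\Big(\|\xi\|_1\ge\frac{a_h}{hu_D}\Big)\le\big(\mathbb Ee^{t|\xi_1|}\big)^D\exp\Big(-\frac{ta_h}{hu_D}\Big)$$

for every $0<t<1$, and the expectation is finite. Use $ha_h\to2$, and then let $t\uparrow1$.

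(c) If a Hadamard matrix exists, the bounds in (b) coincide. Conversely, suppose that the upper limit equals $2\sqrt D$. By (1), along a sequence $h\to0$ there are flows with

$$1-q_T(A)\le\exp\big(-(2\sqrt D-o(1))/h^2\big).$$

Lemma 4 forces $w_i\ge(1-o(1))d_h$ for every $i$. Since $A$ is fixed and $d_h\to\infty$, these flows eventually have depth at least two.

Let $r_i$ be the $i$th row of the last rotation $R_L$. By the definition of $w_i$, there are two points of $A$ whose images after $L-1$ layers differ by a vector $d_hv_i$ with

$$\langle r_i,v_i\rangle\ge1-o(1).$$

By Proposition 1, the corresponding inputs to $\Psi_{L-1}$ are at distance at most $d_h$. Inequality (3) then gives $\|v_i\|_4^2\le1/\sqrt D$, and hence $\|v_i\|_2\le1$. It follows that $\|v_i-r_i\|_2\to0$.

Pass to a subsequence on which $R_L$ converges. Each row $r$ of the limiting orthogonal matrix has $\sum_jr_j^2=1$ and $\sum_jr_j^4\le1/D$. This is the equality case of the Cauchy–Schwarz inequality, so every entry is $\pm1/\sqrt D$. ∎

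### A.5 High Dimensions

Part (b) of Theorem 4 needs a sharper bound on $\lambda'$. We derive it from an integral formula of Owen (1956) and the sign-change argument of Karlin and Novikoff (1963).

**Lemma 8.** *Let $w=1/\lambda'$ and $b=4/\pi-1$. Then $w(z)\le h_0(1+bz^2)^{-1/2}$. Consequently, $\int w^6\le J$.*

*Proof.* We have

$$\Phi(z)(1-\Phi(z))=\frac1\pi\int_0^1\frac{e^{-z^2(1+t^2)/2}}{1+t^2}\,dt,$$

because both sides equal $1/4$ at zero and have derivative $\varphi(1-2\Phi)$. Thus

$$\frac{w(z)}{h_0}=\int_0^\infty e^{-z^2t^2/2}f_1(t)\,dt,\qquad f_1(t)=\frac{4\cdot\mathbf 1_{[0,1]}(t)}{\pi(1+t^2)}.$$

The density $f_1$ has second moment $b$. Let $f_2$ be the half-normal density with the same second moment. Replacing $f_1$ by $f_2$ in the integral gives $(1+bz^2)^{-1/2}$.

Since $b<1/2$, the ratio $f_1/f_2$ increases on $[0,1]$. Hence $f_1-f_2$ is nonnegative on an interval $[t_0,1]$ with $t_0<1$, and nonpositive elsewhere. Let $\ell$ be the affine function that agrees with the convex function $u\mapsto e^{-z^2u/2}$ at $t_0^2$ and $1$. Then, for all $t\ge0$,

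$$\big(e^{-z^2t^2/2}-\ell(t^2)\big)\big(f_1(t)-f_2(t)\big)\le0.$$

Integrate and use $\int\ell(t^2)(f_1-f_2)\,dt=0$. This proves the first claim. The second follows from $\int_{\mathbb R}(1+t^2)^{-3}dt=3\pi/8$. ∎

**Proof of Theorem 4(a).** The lower bound follows from Theorem 3(a). By Theorem 1, it remains to find a one-anchor flow that puts all but $e^{-\Omega(\sqrt D)}$ of its mass in $Q_h$. Constants below depend only on $h$.

Let $G=h\lambda$. The standard logistic variance is $\pi^2/3$, so $\mathbb EG(Z_1)^2<1$. By dominated convergence, choose $\varrho>1$ and $0<\theta<1$ such that $Y_i=G(\varrho^2Z_i)^2$ has mean less than $\theta^2$. We claim that

$$\Pr\Big(\sum_iY_i>\theta^2D\Big)\le e^{-\Omega(\sqrt D)}.\tag{8}$$

By Lemma 1, $\mathbb Ee^{\alpha\sqrt{Y_1}}<\infty$ for some $\alpha>0$. Thus $\Pr(\max_iY_i>D)=O(De^{-\alpha\sqrt D})$. Put $\bar Y_i=\min(Y_i,D)$ and $t=\alpha/(2\sqrt D)$. Then $t\bar Y_i\le\alpha\sqrt{Y_i}/2$. The inequality $e^x\le1+x+x^2e^x$ for $x\ge0$ gives

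$$\mathbb Ee^{t\bar Y_1}\le\exp\big(t\,\mathbb EY_1+O(t^2)\big).$$

By Markov's inequality, $\Pr(\sum_i\bar Y_i>\theta^2D)\le\exp(-tD(\theta^2-\mathbb EY_1)+O(1))$. This proves (8).

Let $r_0=\varrho\sqrt D$ and $U=Z/\|Z\|_2$. Outside an event of probability $e^{-\Omega(D)}$, we have $\|Z\|_2\ge\sqrt D/\varrho$, and so $|r_0U_i|\le\varrho^2|Z_i|$. Convexity gives $|G(rU_i)|\le(r/r_0)|G(r_0U_i)|$ for $0\le r\le r_0$. Together with (8), this shows that

$$\Pr\big(\|G(rU)\|_2>\theta r\big)\le e^{-\Omega(\sqrt D)}\quad\text{uniformly for }0\le r\le r_0.\tag{9}$$

Set $X_0=Z$ and $X_k=R_kG(X_{k-1})$, with independent Haar rotations $R_k$. Each $X_k$ is rotationally invariant, so its direction is uniform and independent of its norm. Choose $n=O(\log D)$ with $\theta^nr_0<a_h$. By (9) and a union bound,

$$\Pr(X_n\notin Q_h)\le\Pr(\|Z\|_2>r_0)+ne^{-\Omega(\sqrt D)}=e^{-\Omega(\sqrt D)}.$$

Some fixed choice of rotations satisfies the same bound. For that choice, $X_n$ is a sample from a flow built from $\mathcal B(h,1)$. ∎

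**Proof of Theorem 4(b).** Put $v=J/h_1^6=e^2h_1$, and note that $v>4$. Let $\Psi$ be a layer with bandwidths at least $h$, and let $W(z)=\prod_i(w(z_i)/h)$. For any compact set $B$, Lemma 2 gives $\operatorname{vol}B\ge\int_{\Psi(B)}W^{-1}$. By Hölder's inequality and Lemma 8,

$$\operatorname{vol}\Psi(B)\le\Big(\int_{\Psi(B)}W^{-1}\Big)^{6/7}\Big(\int W^6\Big)^{1/7}\le(\operatorname{vol}B)^{6/7}v^{D/7}.$$

So every layer preserves the bound $\operatorname{vol}B\le v^D$. For $A=[-2,2]^D$, we conclude that $\operatorname{vol}A'\le v^D$.

For each mixture CDF $F$ of the last layer, Lemma 2 gives

$$\int(F')^{1+t}\le h^{-t}\int_0^1(u(1-u))^t\,du=h^{-t}e^{-2t+O(t^2)}\qquad(t\downarrow0).$$

Applying Hölder's inequality to (4), we get

$$q_T(A)^{1+t}\le\Big(v^th^{-t}e^{-2t+O(t^2)}\Big)^D=\Big((h_1/h)^te^{O(t^2)}\Big)^D.$$

Since $h>h_1$, the base is less than one for a sufficiently small fixed $t$. Hence $q_T(A)\le e^{-cD}$, and (1) completes the proof. ∎

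### A.6 Moments

**Proof of Theorem 5.** Let $N=2^{L-1}$ and $h=5D^{1/4}2^{-L/2}$. Lemma 4, applied to the ball of radius $r$, gives

$$\Pr(\|X\|_2>r)\ge\exp\Big(-\frac{2\sqrt D}{h^2}\Big(\frac{hr}{2\sqrt D}\Big)^{1/N}\Big).$$

Integrate over $r$ and use $N!\ge(N/e)^N$:

$$\mathbb E\|X\|_2\ge\frac{2\sqrt D}h\,N!\,\Big(\frac{h^2}{2\sqrt D}\Big)^N\ge\frac{2\sqrt D}h\Big(\frac{25}{4e}\Big)^N\ge2^N.$$

The last step uses $25/(4e)>2$, and $2\sqrt D/h\ge1$ for $L\ge3$.

For the converse, take identity rotations, one anchor at zero, and bandwidth $h=2^{-L/2-1}\le1/4$. Lemma 1 gives $h\lambda(z)\le hz^2/2+hz/h_0\le\max(z,hz^2)$ for $z\ge0$. With $n=2^L$, iterating this bound gives

$$|X_i|\le\max\{|Z_i|,\ (hZ_i)^n/h\}.$$

Since $\mathbb EZ_i^n\le n^{n/2}$ and $h=1/(2\sqrt n)$, we obtain $\mathbb E|X_i|\le1+2\sqrt n\,2^{-n}\le2$. ∎
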